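# The Euclidean Algorithm Governs Worst-Case Uncertainty in Probabilistic Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic inverse optimal transport returns a posterior over the costs that explain an observed $m\times n$ coupling. Under the column-wise Dirichlet prior, its support has dimension $m-1$ for every positive coupling. We ask how widely the posterior can spread over this support when the coupling is least favorable. The answer is arithmetic: exactly $\gcd(m,n)-1$ eigenvalues of the posterior covariance can be made arbitrarily large. For coprime $m,n$, the worst-case posterior variance of a cost entry has exact order $\log\min(m,n)$, and the worst-case posterior volume is an explicit product over the steps of the Euclidean algorithm. Coprimality also decides whether a Sinkhorn-type Gibbs sampler has a spectral gap uniformly in the coupling.

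## 1. Introduction

Inverse optimal transport (IOT) seeks the cost behind an observed coupling. With entropy regularization, the coupling determines the cost only up to row and column shifts. Chiu, Wang and Shafto (2022) proposed to keep this ambiguity and weight it by a prior. Under their prior $\mathbf P_2$, the columns of $K=e^{-C}$ are independent Dirichlet vectors. They showed that any one column parametrizes the support of the posterior and ranges over the whole simplex.

The support therefore says nothing about how uncertain the cost is. Their simulations show that the posterior moves with the cross ratios of the coupling, and cross ratios can be arbitrarily extreme. This raises our question: *how uncertain can a perfectly observed coupling leave the cost?*

We make four contributions: (1) we show that the posterior can spread without bound in exactly $\gcd(m,n)-1$ directions; (2) for coprime $m,n$, we prove that the worst-case variance of a cost entry has order $\log\min(m,n)$, which is our main result; (3) we compute the worst-case posterior volume exactly; (4) we determine when a natural Gibbs sampler has a uniform spectral gap. For instance, a $9\times9$ coupling can leave arbitrarily large uncertainty in all eight directions, while a $9\times10$ coupling can do so in none.

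**Notation:** Throughout, $m,n\ge2$, $g=\gcd(m,n)$ and $N=\min(m,n)$. Rows and columns form the vertex set $V$ of a complete bipartite graph, whose edges are the matrix entries. The letter $i$ always denotes a row and $j$ a column. For $q\in\mathbb R^V$, write $q(S)=\sum_{u\in S}q_u$. The variable $\Gamma_z$ is Gamma with shape $z$ and scale 1, and $\psi'(z)=\operatorname{Var}\log\Gamma_z$ satisfies $z^{-1}\le\psi'(z)\le z^{-1}+z^{-2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

## 2. Background and Related Work

**Entropy regularized optimal transport.** Fix positive marginals and set the regularization parameter to 1. The optimal coupling $T$ for a cost $C$ is the unique diagonal scaling of $K=e^{-C}$ with these marginals (Sinkhorn, 1967; Cuturi, 2013). Observing $T$ is thus the same as observing $K$ up to diagonal scaling. Under $\mathbf P_2$, the columns of $K$ are independent Dirichlet$(\alpha,\dots,\alpha)$ vectors, with $\alpha>0$.

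**The central transportation polytope.** Let $\mathcal Z$ be the set of non-negative $m\times n$ matrices with row sums $n$ and column sums $m$. Its vertices are integer matrices supported on forests (Klee and Witzgall, 1968; Etkind and Lev, 2022, §2). If $Z\in\mathcal Z$, a connected component of its support with $a$ rows and $b$ columns satisfies $na=mb$. So there are at most $g$ components. When $g=1$, every vertex is supported on a spanning tree.

**Related Work.** Stuart and Wolfram (2020) gave a Bayesian treatment of IOT, and Chiu et al. (2022) introduced the model studied here. Later theory concerns identifiability and point estimation from structured costs or several observations (Andrade et al., 2023; González-Sanz et al., 2024; Bao et al., 2026; Peyré et al., 2026). The stability bounds of Dong et al. (2026) deteriorate with the smallest entry of the plan. To our knowledge, no bound on the present posterior that is uniform in the coupling was known.

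Several of our ingredients have precedents. The role of coprimality for $\mathcal Z$ is classical. The Euclidean array of Section 3.3 was used by Loukaki (2023) and Etkind and Lev (2022) to minimize support size, and it is the greedy coupling of Kocaoglu et al. (2017) for uniform marginals. We prove the stronger property that it majorizes every vertex. Our variance proof is a non-Gaussian analogue of bounding effective resistance by a sum of reciprocal cut sizes (Benjamini and Kozma, 2005). Magazinov and Peled (2022) give isoperimetric variance bounds for random surfaces with a fixed even potential. Here the potentials are asymmetric and the edge weights are arbitrary.

## 3. Worst-Case Posterior Uncertainty

All proofs are in Appendix A. For $x\in\mathbb R^V$ modulo constants, put $X_{ij}=t_{ij}e^{x_i-x_j}$. Lebesgue measure on this quotient is defined by pinning one coordinate to zero.

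**Proposition 3.1.** *Given $T$, the matrix $K$ is distributed as the column normalization of $X$, where $x$ has density proportional to*
$$\exp\Big(\sum_{u\in V}q_ux_u-\sum_{i,j}X_{ij}\Big),\tag{1}$$
*with $q_i=n\alpha$ and $q_j=-m\alpha$. Moreover,*
$$\operatorname{Var}(c_{ij}\mid T)=\operatorname{Var}(x_i-x_j)-\psi'(m\alpha).\tag{2}$$

**Remark 3.2.** Restricting a prior to a null set depends on a choice of reference measure. Our posterior is the conditional distribution given $T$. It is the restriction rule of Chiu et al. applied to the unnormalized cost $-\log X$. It is continuous in $T$, so the suprema below are also essential suprema. It is invariant under diagonal scaling, so $T$ may range over all positive matrices.

**Definition 3.3.** Let $\theta=(c_{m1}-c_{i1})_{i<m}$. Given $T$, this vector determines $C$, and it is a translate of the vector of row differences $(x_i-x_m)_{i<m}$. Let $\Sigma(T)$ be its posterior covariance. The **posterior volume** is
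$$\operatorname{vol}(T)=1/\max_\theta p(\theta\mid T).$$

A credible set of level $p$ has Lebesgue measure at least $p\operatorname{vol}(T)$.

**Example 3.4.** Let $m=2$, and let $r_j=t_{1j}t_{21}/(t_{2j}t_{11})$ be the cross ratios. Then
$$p(\theta\mid T)\propto e^{n\alpha\theta}\prod_{j}(1+r_je^\theta)^{-2\alpha}.$$
When the $\log r_j$ are far apart, the log-density is nearly piecewise linear with slopes $\alpha n,\alpha(n-2),\dots,-\alpha n$. A long flat piece can occur only when $n$ is even.

### 3.1. Undetermined directions

**Theorem 3.5.** *For $1\le k\le m-1$, the $k$-th largest eigenvalue of $\Sigma(T)$ is unbounded in $T$ if and only if $k\le g-1$. In particular, $\sup_T\operatorname{Var}(c_{ij}\mid T)=\infty$ when $g>1$.*

### 3.2. Worst-case variance

Let $Z$ be the scaling of $T$ that lies in $\mathcal Z$. Replacing $T$ by $\alpha Z$ turns (1) into a multiple of $e^{-\alpha H_Z}$, where
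$$H_Z(x)=\sum_{i,j}z_{ij}\,\rho(x_i-x_j),\qquad \rho(s)=e^s-1-s\ge0.$$
This expression makes sense on all of $\mathcal Z$. Put
$$\Omega(Z)=\int e^{-\alpha H_Z}\,dx,\qquad \omega(z)=\int_{\mathbb R}e^{-z\rho(s)}ds=\Gamma(z)e^zz^{-z}.$$

**Lemma 3.6.** *Let $Z\in\mathcal Z$ be supported on a spanning tree $\tau$, and let $Z^\varepsilon$ have entries $(1-\varepsilon)z_{ij}+\varepsilon$. As $\varepsilon\downarrow0$,*
$$\Omega(Z^\varepsilon)\to\Omega(Z)=\prod_{e\in\tau}\omega(\alpha z_e).$$
*Under the posterior for $Z^\varepsilon$, the differences $x_i-x_j$ along $\tau$ converge, with all moments, to independent variables $\log(\Gamma_{\alpha z_{ij}}/\alpha z_{ij})$.*

Variances therefore add along paths in the limit. A suitable tree produces a harmonic sum. The main theorem says that no coupling does worse in order of magnitude.

**Theorem 3.7.** *If $g=1$, then for every entry $(i,j)$,*
$$2\sum_{k=1}^{N-1}\psi'(\alpha k)\ \le\ \sup_T\operatorname{Var}(c_{ij}\mid T)\ \lesssim\ (\alpha^{-1}+\alpha^{-4})\log N.$$
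*The supremum thus has order $\log N$ for each fixed $\alpha$, and it is $\asymp\alpha^{-1}\log N$ uniformly over $\alpha\ge1$.*

**Remark 3.8.** The inequality of Brascamp and Lieb (1976) bounds the variance by an expected effective resistance with conductances $X_{ij}$. In the tree limit this bound can contain $E[1/\Gamma_\alpha]$, which is infinite already for the flat prior $\alpha=1$. We instead reveal the coordinates of $x$ one at a time, in an adaptive order. Coprimality guarantees that some coordinate always accounts for little variance.

### 3.3. Worst-case volume

Let $g=1$. Tile an $m\times n$ rectangle by repeatedly cutting off the largest possible square, as in the Euclidean algorithm. Let $\mathcal E$ be the multiset of side lengths. Then $\sum_{s\in\mathcal E}s=m+n-1$ and $\sum_{s\in\mathcal E}s^2=mn$.

Define the **Euclidean array** by $Z^{1,1}=(1)$, by $Z^{m,n}=[\,mI_m\mid Z^{m,n-m}\,]$ for $m<n$, and by transposition for $m>n$. It lies in $\mathcal Z$ and is supported on a spanning tree. Each square of side $s$ contributes $s$ entries equal to $s$.

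**Lemma 3.9.** *If $g=1$, the positive entries of $Z^{m,n}$ majorize those of every vertex of $\mathcal Z$.*

**Theorem 3.10.** *If $g>1$, then $\sup_T\operatorname{vol}(T)=\infty$. If $g=1$, then*
$$\sup_T\operatorname{vol}(T)=\omega(m\alpha)^{-n}\prod_{s\in\mathcal E}\omega(\alpha s)^s.$$

The prior volume of $\theta$ is $\operatorname{vol}_0=\omega(\alpha)^m/\omega(m\alpha)$. We can therefore say exactly when an observation can increase this measure of uncertainty.

**Corollary 3.11.** *The inequality $\operatorname{vol}(T)\le\operatorname{vol}_0$ holds for all $T$ if and only if $g=1$. The supremum equals $\operatorname{vol}_0$ if and only if $n\equiv1\pmod m$.*

**Example 3.12.** For $m=5$ and $\alpha=1$, we have $\operatorname{vol}_0=3125/24\approx130.2$, and Theorem 3.10 gives:

| $n$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| squares | 5 | 5,1,1,1,1,1 | 5,2,2,1,1 | 5,3,2,1,1 | 5,4,1,1,1,1 | 5,5 |
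| $\sup_T\operatorname{vol}(T)$ | $\infty$ | 130.2 | 66.2 | 56.1 | 86.7 | $\infty$ |

## 4. Algorithm

**Sinkhorn scaling with random marginals.** Start from $X=T$ and repeat:

1. Rescale the columns so that their sums are fresh independent copies of $\Gamma_{m\alpha}$.
2. Rescale the rows so that their sums are fresh independent copies of $\Gamma_{n\alpha}$.
3. Record the column normalization $K$ of $X$.

This is the two-block Gibbs sampler for (1), a Gamma augmentation of the kind used by Caron and Doucet (2012) for Bradley–Terry models. The recorded chain is reversible for the posterior. Let $\operatorname{gap}(T)$ be its spectral gap.

**Proposition 4.1.** *We have $\inf_T\operatorname{gap}(T)>0$ if and only if $g=1$. If $g=1$ and $\alpha\ge1$, then $\operatorname{gap}(T)\gtrsim1/(m^2n\log N)$ for every $T$.*

## 5. Conclusion

Under $\mathbf P_2$, the worst-case uncertainty left by an exact positive observation is set by the arithmetic of $(m,n)$. We determined the number of unbounded directions and the worst-case volume exactly, and the worst-case variance up to a constant depending on $\alpha$. It remains open whether the supremum of the variance is always attained in a tree limit, as that of the volume is.

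## A. Proofs

### A.1. The posterior and its tree limits

**Proof of Proposition 3.1.** Multiply the columns of $K$ by independent copies of $\Gamma_{m\alpha}$. The resulting matrix $X$ has i.i.d. $\Gamma_\alpha$ entries, so $\log X$ has density proportional to $\exp\sum_{ij}(\alpha\log X_{ij}-X_{ij})$. Observing $T$ amounts to observing $\log X$ modulo the linear space of matrices $(x_i-x_j)$. Fubini's theorem gives (1).

Under (1), given the row coordinates, the column sums $G_j$ of $X$ are independent copies of $\Gamma_{m\alpha}$. They are therefore independent of $K$. Since $\log X_{ij}=\log G_j-c_{ij}$, (2) follows. ∎

**Proof of Lemma 3.6.** The differences along $\tau$ are coordinates with Jacobian 1, and $e^{-\alpha H_Z}$ factorizes in them. For $\varepsilon\le1/2$ we have $H_{Z^\varepsilon}\ge H_Z/2$, so dominated convergence applies. ∎

### A.2. Conditional laws

We consider (1) for general *charges* $q$ with $q_i>0>q_j$ and $q(V)=0$. The linear term can be written as $\sum_{ij}b_{ij}(x_i-x_j)$ with $b_{ij}\propto q_i|q_j|$ positive. The density is then a product of log-Gamma kernels. It has exponential tails, even after multiplication by any polynomial in the $X_{ij}$. This justifies the differentiations and integrations by parts below.

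A **state** is a set $S\subseteq V$ containing a row, together with values $x_S$. Vertices outside $S$ are *free*. The subscript $S$ denotes conditioning on the state. The conditional law is log-concave, and so are its one-dimensional marginals, by Prékopa's theorem.

**Monotonicity.** For free $u,w$,
$$f(y)=E_S[x_w\mid x_u=y]\quad\text{satisfies}\quad0\le f'\le1.\tag{3}$$
Indeed, the mixed second derivatives of the log-density are non-negative. For such a density, the conditional law of some coordinates is stochastically increasing in the others (Karlin and Rinott, 1980). So $f$ is nondecreasing in both $y$ and $x_S$. Adding $t>0$ to all these arguments adds exactly $t$ to $f$. Hence $f(y+t)\le f(y)+t$.

**Integration by parts.** Let $\varsigma_u=1$ for rows and $\varsigma_u=-1$ for columns. Let $G_u$ be the sum of $X_e$ over the edges at $u$. If $u$ is free, then $G_u\sim\Gamma_{|q_u|}$ independently of the other coordinates, and
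$$E_S[\partial_u\varphi]=\varsigma_u\operatorname{Cov}_S(G_u,\varphi).\tag{4}$$

Let $S'\supseteq S$. In $\sum_{u\notin S'}\varsigma_uG_u$, only the edges of the cut $\partial S'$ survive. Taking expectations gives
$$\sum_{e\in\partial S'}E_SX_e\ge|q(S')|.\tag{5}$$

Let $A_u$ be the sum of $X_e$ over the edges from a free vertex $u$ to $S$. It is a constant multiple of $e^{\varsigma_ux_u}$. Fix a free *target* $w$, and sum (4) with $\varphi=x_w$ over the free vertices. Together with (3), this gives
$$\iota_u:=\varsigma_u\operatorname{Cov}_S(A_u,x_w)\ge0,\qquad\sum_{u\notin S}\iota_u=1.\tag{6}$$
Summing (4) with $\varphi=x_u$ instead gives
$$\sum_e\operatorname{Cov}_S(X_e,\log X_e)=|V\setminus S|,\tag{7}$$
where every term is non-negative. Equations (6) and (7) play the roles of Kirchhoff's law and Foster's theorem.

### A.3. A one-dimensional estimate

**Lemma A.1.** *Let $Y$ have a positive log-concave density, with variance $\sigma^2$ and $Ee^{2Y}<\infty$. Let $0\le f'\le1$, and put $\epsilon=\operatorname{Cov}(e^Y,f(Y))/Ee^Y$.*

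*(a) If $f(y)=y$, then $\sigma^2\lesssim\epsilon+\epsilon^2$.*

*(b) Suppose $\log Ee^{s(Y-EY)}\le vs^2/2$ for $|s|\le\delta$. Then for $0<\eta\le1/4$,*
$$\operatorname{Var}f(Y)\lesssim\epsilon\Big(1+\frac\epsilon\eta+\frac1\delta+\sqrt{\frac v{\log(1/\eta)}}\Big).$$

*Proof.* We use two standard facts (Lovász and Vempala, 2007, §5). The density of $Y$ is at most $1/\sigma$, and both its distribution function $F$ and $\bar F=1-F$ are log-concave. Let $y_*$ be the median, and normalize $f(y_*)=0$.

Let $F_+$ be the distribution function after tilting by $e^Y$. Fix $y$ and put $\Theta=E[e^Y\mid Y>y]/E[e^Y\mid Y\le y]\ge1$. At the point $y$,
$$F-F_+=\frac{F\bar F(\Theta-1)}{F+\bar F\Theta}\ge F\bar F\,(1-\Theta^{-1}).$$
By Jensen's inequality,
$$\Theta^{-1}\le E[e^{-|Y-y|}\mid Y\le y]\;E[e^{-|Y-y|}\mid Y>y].$$
One of these two conditional laws has density at most $2/\sigma$. Under it, $|Y-y|\ge\sigma/4$ with probability at least $1/2$. So $1-\Theta^{-1}\ge(1-e^{-\sigma/4})/2$, and
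$$\epsilon=\int f'\,(F-F_+)\gtrsim\min(1,\sigma)\int f'\min(F,\bar F)=\min(1,\sigma)\,E|f(Y)|.\tag{8}$$
The density bound also gives $E|Y-y_*|\ge\sigma/4$, which proves (a).

For (b), we bound the second moment of the positive part $f_+=\max(f(Y),0)$. The negative part is handled identically, using $F$ in place of $\bar F$. We have
$$Ef_+^2=2\int_{y_*}^\infty f'(y)R(y)\,dy,\qquad R(y)=\int_y^\infty f'\bar F\le\min\Big(Ef_+,\int_y^\infty\bar F\Big).$$

Suppose $\sigma\le1$. By log-concavity, $\bar F(y)^{-1}\int_y^\infty\bar F$ is nonincreasing, and it is at most $2\sigma$ at $y_*$. Hence $Ef_+^2\le4\sigma Ef_+\lesssim\epsilon$ by (8).

Suppose $\sigma>1$, so that $Ef_+\lesssim\epsilon$. Define $y_0$ by $\bar F(y_0)=\eta$, and put $\ell=(y_0-y_*)/\log(1/(2\eta))$. Markov's inequality gives $f(y_0)\le Ef_+/\eta$. Log-concavity gives $\int_y^\infty\bar F\le\ell\bar F(y)$ for $y\ge y_0$. Splitting the integral at $y_0$ yields
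$$Ef_+^2\le2Ef_+\,\big(Ef_+/\eta+\ell\big).$$
The Chernoff bound gives $y_0-EY\le\sqrt{2v\log(1/\eta)}+\delta^{-1}\log(1/\eta)$. Also $|EY-y_*|\le\sigma\le\sqrt v$. Thus $\ell\lesssim\delta^{-1}+\sqrt{v/\log(1/\eta)}$, proving (b). ∎

Combining (7) with Lemma A.1(a), every state and every edge satisfy
$$\operatorname{Var}_S(\log X_e)\lesssim\frac{m+n}{E_SX_e}+\Big(\frac{m+n}{E_SX_e}\Big)^2.\tag{9}$$

### A.4. Proof of Theorem 3.5

**At most $g-1$ directions.** The mean $EX/\alpha$ lies in $\mathcal Z$. By Carathéodory's theorem it dominates $Z/(mn)$ entrywise for some vertex $Z$. Since $Z$ is integral, (9) bounds $\operatorname{Var}(x_i-x_j)$ on the support of $Z$ by a constant depending only on $m,n,\alpha$.

This support has at most $g$ components. Differences of rows within a common component therefore span a space of linear functionals of $\theta$ of dimension at least $m-g$, on which $\Sigma(T)$ is bounded. Only finitely many such spaces occur. The Courant–Fischer theorem bounds all eigenvalues from the $g$-th onward, uniformly in $T$.

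**At least $g-1$ directions.** Let $g>1$. Split $V$ into $g$ blocks, each with $m/g$ rows and $n/g$ columns. Let $t_{ij}=1$ within blocks and $t_{ij}=e^{-L}$ between blocks, with $L\ge1$. Choose one row in each block, taking row $m$ in block $g$.

For $u$ in block $b$, write $x_u=y_u+L\xi_b$, where $y$ vanishes at the chosen rows and $\xi_g=0$. Each block has total charge zero. So $(y,\xi)$ has density proportional to
$$p(y)\exp\Big(-\sum_{b\ne b'}a_{bb'}(y)\,e^{L(\xi_b-\xi_{b'}-1)}\Big).$$
Here $p$ and $a_{bb'}$ do not depend on $L$, $p$ has exponential tails, and $a_{bb'}(y)\ge e^{-2\|y\|_\infty}$.

Put $\operatorname{osc}\xi=\max_b\xi_b-\min_b\xi_b$. As $L\to\infty$, the expression tends almost everywhere to $p(y)\mathbf 1\{\operatorname{osc}\xi<1\}$. It is dominated by
$$p(y)\Big[\mathbf 1\{\operatorname{osc}\xi\le1\}+\exp\big(-e^{\operatorname{osc}\xi-1-2\|y\|_\infty}\big)\Big],$$
which has finite moments of all orders. Hence $\operatorname{Cov}(\xi)$ converges to the positive definite covariance of a uniform law on a polytope. The variables $L\xi_b$, $b<g$, are coordinates of $\theta$ up to translation. By interlacing, $g-1$ eigenvalues of $\Sigma(T)$ tend to infinity.

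The last assertion follows from $\theta_i=c_{m1}-c_{i1}$ and the symmetry among entries. ∎

### A.5. Proof of Theorem 3.7

**Lower bound.** Take the northwest-corner array, in which $z_{ij}$ is the length of $[(i-1)n,in]\cap[(j-1)m,jm]$. It has $m+n-1$ positive entries, so its support is a spanning tree.

Suppose $m<n$. For $1\le a<m$, the point $an$ cuts a column interval into pieces of lengths $an\bmod m$ and $m-(an\bmod m)$. These pieces are the two edges joining row $a$ to row $a+1$. By coprimality, the path from the first row to the last column carries each weight $1,\dots,m-1$ twice, and the weight $m$ once. The case $n<m$ is symmetric.

By Lemma 3.6, the variance of $x_i-x_j$ for this row and column tends to $2\sum_{k<N}\psi'(\alpha k)+\psi'(\alpha N)$. Now use (2), the inequality $\psi'(\alpha N)\ge\psi'(\alpha m)$, and permutations of rows and columns.

**Upper bound.** By (2), it suffices to bound $\operatorname{Var}(x_i-x_j)$. Transposing $T$ and negating $x$ exchanges rows and columns in (1), so assume $m=N$.

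For $1\le a<m$, put $d_a=\operatorname{dist}(na,m\mathbb Z)$. By coprimality, the $d_a$ are positive integers less than $m$, and each value occurs at most twice. Call a charge vector **$\kappa$-separated** if

- $|q_u|\ge\kappa$ for every vertex $u$, and
- $|q(S)|\ge\kappa d_a$ for every set $S$ with exactly $a$ rows, $1\le a<m$.

The charges of Proposition 3.1 are $\alpha$-separated. Let $\mathsf V(\kappa)$ be the supremum of $\operatorname{Var}_S(x_w)$ over all $T$, all $\kappa$-separated charges, all states and all $w$. Set
$$W(\kappa)=\kappa^{-1}+\kappa^{-4},\qquad M=\sup_{\kappa>0}\mathsf V(\kappa)/W(\kappa).$$
Taking $S=\{i\}$ and $w=j$ shows that it is enough to prove $M\lesssim\log m$.

*Step 1: $M$ is finite.* Every $S'$ with $S\subseteq S'\ne V$ has $|q(S')|\ge\kappa$. By (5), some edge of $\partial S'$ has $E_SX_e\ge\kappa/(mn)$. So $w$ is joined to $S$ by a path of such edges. By (9), $\mathsf V(\kappa)$ is at most $\kappa^{-1}+\kappa^{-2}$ times a constant depending on $m,n$.

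*Step 2: the price of revealing a vertex.* Fix $\kappa$-separated charges and put $\epsilon_a=1/(\kappa d_a)$. Given a state and a target $w$, define the *price* of a free vertex $u$ as
$$\epsilon(u)=\varsigma_u\frac{\operatorname{Cov}_S(e^{\varsigma_ux_u},x_w)}{E_S\,e^{\varsigma_ux_u}}.$$
It equals $\iota_u/E_SA_u$ whenever $A_u\not\equiv0$.

Tilting the conditional law by $e^{sx_u}$ amounts to moving charge $s$ from a row of $S$ to $u$. For $|s|\le\kappa/2$, the new charges are $\kappa/2$-separated. On this interval, the second derivative of $\log E_Se^{sx_u}$ is therefore at most $\mathsf V(\kappa/2)$.

Apply Lemma A.1(b) to $Y=\varsigma_ux_u$ and the function $\varsigma_uE_S[x_w\mid Y]$, which is admissible by (3). Take $\delta=\kappa/2$ and $\eta=1/(4d_a)$. Whenever $\epsilon(u)\le4\epsilon_a$, we obtain
$$\operatorname{Var}_S\big(E_S[x_w\mid x_u]\big)\le\epsilon(u)\,\Lambda_a,\qquad\Lambda_a:=C_0\Big(1+\frac1\kappa+\sqrt{\frac{\mathsf V(\kappa/2)}{\log(4d_a)}}\Big),\tag{10}$$
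with $C_0$ universal.

*Step 3: the induction.* Let $D=12+8/\kappa$. We claim that every state with $a$ rows satisfies
$$\operatorname{Var}_S(x_w)\le U_a:=\psi'(\kappa)+D\sum_{b=a}^{m-1}\epsilon_b\Lambda_b.\tag{11}$$
We induct on the number of free vertices. If $w\in S$, there is nothing to prove. If $a=m$ and $w$ is free, then $w$ is a column and its conditional variance is $\psi'(|q_w|)\le\psi'(\kappa)$.

Now let $a<m$ and let $w$ be free. We drop the subscript $S$. For free columns put $B_j=G_j-A_j$. For free rows and columns put
$$h_i=EA_i,\qquad h_j=\min(EA_j,EB_j).$$
Let $J$ be the set of free columns with $EA_j>EB_j$. The expected weight of the cut $\partial(S\cup J)$ is exactly $\sum_uh_u$. So (5) gives $\sum_uh_u\ge1/\epsilon_a$. By (6), some free $u$ satisfies
$$h_u>0,\qquad\iota_u\le\epsilon_ah_u.$$
In particular, $\epsilon(u)\le\epsilon_a$. If $u$ is a row or $u=w$, reveal it. The law of total variance, (10) and the induction hypothesis give $\operatorname{Var}(x_w)\le\epsilon_a\Lambda_a+U_{a+1}\le U_a$.

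It remains to treat a column $u=j\ne w$. Revealing it does not increase $a$. We show that it makes some row cheap with high enough probability to pay for itself. Put $\gamma=|q_j|=EA_j+EB_j$ and $\beta=EB_j/\gamma$. Then
$$\epsilon(j)\le\epsilon_a\min(1,EB_j/EA_j)\le2\beta\epsilon_a.$$

Let $f(x_j)=E[x_w\mid x_j]$, and write $A_j=pG_j$. The fraction $p\in(0,1)$ depends only on row coordinates, so it is independent of $G_j\sim\Gamma_\gamma$. Also $x_j=\text{const}-\log p-\log G_j$, so $E[G_jf(x_j)\mid p]$ is nonincreasing in $p$. Chebyshev's association inequality and (4) give
$$\iota_j=-\operatorname{Cov}(pG_j,f)\ge-Ep\cdot\operatorname{Cov}(G_j,f)=Ep\cdot Ef'.$$
Since $EA_j=\gamma Ep$, it follows that
$$Ef'\le\gamma\,\epsilon(j)\le2\epsilon_aEB_j.\tag{12}$$

Consider the event
$$\mathcal G=\{f'(x_j)\le4\epsilon_aE[B_j\mid x_j]\}.$$
By (12), $E[B_j\mathbf 1_{\mathcal G^c}]\le EB_j/2$. Moreover,
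$$EB_j^2=\gamma(\gamma+1)E(1-p)^2\le(\gamma+1)EB_j.$$
The Cauchy–Schwarz inequality and $\gamma\ge\kappa$ now give
$$P(\mathcal G)\ge\frac{EB_j}{4(\gamma+1)}\ge\frac{2\beta}{D-4}.\tag{13}$$

Differentiating the conditional density shows that $f'(x_j)=\operatorname{Cov}(B_j,x_w\mid x_j)$. So on $\mathcal G$, some free row $i$ satisfies
$$\operatorname{Cov}(X_{ij},x_w\mid x_j)\le4\epsilon_aE[X_{ij}\mid x_j].$$
In the state $S\cup\{j\}$, this row has price at most $4\epsilon_a$. Revealing it and using the induction hypothesis gives, on $\mathcal G$,
$$\operatorname{Var}(x_w\mid x_j)\le4\epsilon_a\Lambda_a+U_{a+1}=U_a-(D-4)\epsilon_a\Lambda_a.$$
Off $\mathcal G$, the induction hypothesis gives the bound $U_a$. By (10) and (13),
$$\operatorname{Var}(x_w)\le2\beta\epsilon_a\Lambda_a+U_a-P(\mathcal G)(D-4)\epsilon_a\Lambda_a\le U_a.$$
This proves (11).

*Step 4: closing the estimate.* Put $L=\log m$. Since each value of $d_a$ occurs at most twice,
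$$\sum_a\frac1{d_a}\lesssim L,\qquad\sum_a\frac1{d_a\sqrt{\log(4d_a)}}\lesssim\sqrt L.$$
Thus (11) gives
$$\mathsf V(\kappa)\lesssim(\kappa^{-1}+\kappa^{-2})\Big[(1+\kappa^{-1})L+\sqrt{L\,\mathsf V(\kappa/2)}\Big].$$
We have $\mathsf V(\kappa/2)\le16MW(\kappa)$. Both $(\kappa^{-1}+\kappa^{-2})(1+\kappa^{-1})$ and $(\kappa^{-1}+\kappa^{-2})^2$ are $\lesssim W(\kappa)$. Dividing by $W(\kappa)$ and taking the supremum gives $M\lesssim L+\sqrt{LM}$. Since $M$ is finite, $M\lesssim L$. ∎

### A.6. The volume formula

**Proof of Lemma 3.9.** Put $\chi(a,b)=na-mb$. For each rectangle with sides $r,s$ that occurs during the tiling, there are a basis $\mathbf e,\mathbf f$ of $\mathbb Z^2$ with non-negative entries and a choice $\chi'\in\{\chi,-\chi\}$ such that
$$\chi'(\mathbf e)=-r,\qquad\chi'(\mathbf f)=s,\qquad s\mathbf e+r\mathbf f=(m,n).$$
For $(r,s)=(n,m)$, take the standard basis and $\chi'=-\chi$. Exchanging $r$ and $s$ exchanges the basis vectors and flips the sign. The step $(r,s)\to(r-s,s)$ replaces $\mathbf e$ by $\mathbf e+\mathbf f$.

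Fix such a rectangle with $r\ge s$. Delete any $k$ edges from the spanning tree of a vertex of $\mathcal Z$. Write the row and column counts of each of the $k+1$ components as $P=\xi_P\mathbf e+\eta_P\mathbf f$. Then $\sum_P\xi_P=s$.

If $\xi_P\le0$, then $\eta_P\ge1$, because $P$ is non-negative and nonzero. In that case $\chi'(P)=s\eta_P-r\xi_P\ge s(1-\xi_P)$. Hence $\max(\chi'(P),0)\ge s(1-\xi_P)$ for every component.

The number $\chi(P)$ is the deleted weight at the rows of $P$ minus the deleted weight at its columns. So the total deleted weight is at least
$$\sum_P\max(\chi'(P),0)\ge s(k+1-s).$$

In the Euclidean array, the $r+s-1$ smallest positive entries come from the $r\times s$ rectangle. They sum to $rs$, and the largest $s$ of them equal $s$. For $r-1\le k\le r+s-1$, the $k$ smallest therefore sum to exactly $s(k+1-s)$. These ranges cover $0\le k\le m+n-1$. So the Euclidean array minimizes the sum of the $k$ smallest positive entries for every $k$. All vertices have the same total, so this is majorization. ∎

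**Proof of Theorem 3.10.** As a function of $x_j$, the sum $\sum_iz_{ij}\rho(x_i-x_j)$ equals its minimum plus $m\rho(x_j^*-x_j)$, where $x_j^*$ is the minimizer. Integrating out each column thus contributes a factor $\omega(m\alpha)$. Since $\min H_Z=0$,
$$\operatorname{vol}(T)=\Omega(Z)\,\omega(m\alpha)^{-n}.$$

If $g>1$, a block diagonal $Z\in\mathcal Z$ has $\Omega(Z)=\infty$, because $H_Z$ is invariant under shifting one block. Fatou's lemma gives $\Omega(Z^\varepsilon)\to\infty$.

Let $g=1$. Since $H_Z$ is linear in $Z$, the function $\Omega$ is convex and is maximized at a vertex. There it equals $\prod_e\omega(\alpha z_e)$. By its integral formula, $\log\omega$ is strictly convex. Lemma 3.9 and Karamata's inequality show that $Z^{m,n}$ is a maximizer. By Lemma 3.6, positive matrices approach its value. ∎

**Proof of Corollary 3.11.** The prior density of $\theta$ is $\Gamma(m\alpha)\Gamma(\alpha)^{-m}\prod_ik_{i1}^\alpha$. Its maximum is $1/\operatorname{vol}_0$.

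Let $g=1$. The Euclidean array has $m+n-1$ positive entries, all in $[1,m]$, with sum $mn$. The list consisting of $m$ ones and $n-1$ copies of $m$ has the same length and sum. Bounding $z\mapsto\log\omega(\alpha z)$ by its chord on $[1,m]$ gives
$$\Omega(Z^{m,n})\le\omega(\alpha)^m\omega(m\alpha)^{n-1}.$$
Equality holds exactly when every square has side $1$ or $m$, that is, when $n\equiv1\pmod m$. The case $g>1$ is part of Theorem 3.10. ∎

### A.7. Proof of Proposition 4.1

We use the following standard bound. Suppose a Markov kernel is reversible for a log-concave law with covariance $\Sigma$. Suppose also that its transition laws from any two points at distance at most $\delta$ are within total variation $1/2$. Then its spectral gap is $\gtrsim\min(1,\delta^2/\operatorname{tr}\Sigma)$. This combines the isoperimetric inequality of Kannan et al. (1995) and Bobkov (1999), the conductance argument of Lovász (1999), and Cheeger's inequality (Lawler and Sokal, 1988).

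Let $g=1$, and pin row $m$. Changing $\theta$ by at most $\delta\le1$ shifts the conditional law of each $x_j$ by some $\delta_j$ with $|\delta_j|\le\delta$. The two column updates then have Kullback–Leibler divergence
$$m\alpha\sum_j\rho(\pm\delta_j)\le mn\alpha\delta^2.$$
By Pinsker's inequality, $\delta=\min\{1,(2mn\alpha)^{-1/2}\}$ is admissible. Theorem 3.7 gives $\operatorname{tr}\Sigma(T)\lesssim m(\alpha^{-1}+\alpha^{-4})\log N$. Both lower bounds on the gap follow.

Let $g>1$. At stationarity, the row sums just before a row update are independent copies of $\Gamma_{n\alpha}$, and the update replaces them by fresh copies. The increment of $\theta_i$ in one sweep is therefore centered with variance $4\psi'(n\alpha)$. Using $\theta_i$ as a test function gives
$$\operatorname{gap}(T)\le\frac{2\psi'(n\alpha)}{\operatorname{Var}(\theta_i\mid T)}.$$
By Theorem 3.5, the infimum of the right side over $T$ and $i$ is zero. ∎
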